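# On the Rank of Lifted Inequalities for Convex Quadratic Programming with Binary Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic minimization over $x\in[0,1]^n$ with binary indicators and no side constraints. Dong and Linderoth showed that lifted concave inequalities convexify this problem, and asked to what extent those of low rank suffice. We show that the rank needed to guarantee *any* improvement of an inexact continuous relaxation is $n-\Theta(\log n)$, and that exactness requires rank $n$. If at most $k$ indicators appear in the objective and $n$ is unrestricted, the worst-case fraction of the gap closed by rank $r$ is exactly $0$, $1/2$ or $1$, with jumps at $r=2^{k-1}$ and $r=2^k-1$. Low rank does give guarantees when the quadratic is nonnegative on the box and the indicator costs are nonnegative. For equal positive costs, the worst ratio of the optimal value to the rank-$r$ bound is $\Theta(n/r)$. For arbitrary nonnegative costs it is $O(n\log^{3/2}n/\sqrt r)$. The negative results apply to every method that splits the quadratic into convex terms of rank at most $r$ and convexifies them separately.

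**Keywords:** Mixed integer quadratic programs, Indicator variables, Lifted inequalities, Low-rank convexification, Integrality gap

## 1 Introduction

The goal of this paper is to determine how far inequalities of low rank can go toward solving the problem

$$\zeta:=\min_{(x,z)\in F} f(x,z),\qquad f(x,z):=q(x)+d^Tz,\tag{1}$$

where

$$F:=\{(x,z)\in[0,1]^n\times\{0,1\}^n \mid x\le z\}$$

and $q$ is a quadratic function with quadratic part $x^TQx$, $Q\succeq0$. Problem (1) is the common core of models in portfolio selection, sparse regression and unit commitment. We do not impose side constraints. Let $\zeta_C$ be the value of the continuous relaxation, in which $0\le x\le z\le\mathbf 1$.

Stronger bounds come from the lifted set $S:=\{(x,z,xx^T)\mid (x,z)\in F\}$. An inequality

$$B\bullet X+\alpha^Tx+\gamma\le\delta^Tz\tag{2}$$

that is valid for $S$ and has $B\preceq0$ is called *lifted concave* [11]. By its *rank* we mean $\mathbf{rank}(B)$. For $r\ge1$, let $R_r$ be the set of points satisfying **all** lifted concave inequalities of rank at most $r$, with no limit on their number or support. Let $\zeta_r$ be the infimum of the linearized objective over $R_r$. Then

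$$\zeta_C\le\zeta_1\le\dots\le\zeta_n=\zeta .$$

Without indicators, rank one is enough [7, 11]. Dong and Linderoth [11] asked to what extent this remains true for $S$. In their numerical example all generated cuts were nearly of rank one, and they suggested that low-rank inequalities may be the important ones.

Much of the literature works with such inequalities. Perspective cuts [13] have rank one, and convex hulls are known for rank-one terms [2, 3], two-variable sets [1, 10, 17] and low-rank terms [16]. On the question itself, the closest work is that of Zhang, Ouyang and Yang [21], who prove that rank two is needed when $n=2$. We determine the required rank in every dimension and measure what is lost below it.

The paper is organized as follows. Section 2 gives a dual description of $\zeta_r$ and shows that rank $n$ is needed for exactness. Section 3 shows that all inequalities of rank at most $n-C\log n$ together may leave the continuous bound unchanged, and that this is best possible up to the constant $C$ (Theorem 1). Section 4 computes the worst-case fraction of the gap closed when $d$ has at most $k$ nonzero entries (Theorem 2). Section 5 treats problems with $d\ge0$ and $q\ge0$ on the box. For these, the worst ratio $\zeta/\zeta_r$ is $\Theta(n/r)$ when the costs are equal and positive (Theorem 3), and is $O(n\log^{3/2}n/\sqrt r)$ in general (Theorem 4). Section 6 lists what remains open.

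Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector and $\circ$ is the entrywise product. We write $Q=A^TA$ with $A\in\mathbb R^{n\times n}$.

## 2 Basic Properties

An *$r$-piece* is a function

$$g(x,z)=x^TPx+(\text{an affine function of } x,z)$$

that is nonnegative on $F$, where $P\succeq 0$ and $\mathbf{rank}(P)\le r$. These are the slacks of the inequalities (2) of rank at most $r$. Let $\mathcal K_r$ be the cone of finite sums of $r$-pieces. It contains every sum of squares of affine functions of $x$.

**Proposition 1.** *The cone $\mathcal K_r$ is closed, and $\zeta_r=\max\{t\mid f-t\in\mathcal K_r\}$.*

*Proof.* See the appendix. ∎

Thus $f-\zeta_r$ is a finite sum of $r$-pieces. Their matrices are positive semidefinite and sum to $Q$, so each of them satisfies

$$\ker Q\subseteq\ker P.\tag{3}$$

The bound $\zeta_r$ dominates every decomposition bound of rank $r$. To see this, write $q=\sum_jq_j$ with each $q_j$ a convex quadratic of rank at most $r$. If an affine function $\ell$ underestimates $q_j$ on $F$, then $q_j-\ell$ is an $r$-piece. Hence on $R_r$ the linearization of $q_j$ is at least the convex envelope of $q_j$ over $F$.

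The next lemma is our basic way to construct pieces.

**Lemma 1.** *For any points $x^0,\dots,x^r$ there is a convex quadratic $\tilde q$ of rank at most $r$ that has the same values and gradients as $q$ at these points and satisfies $q-\tilde q\in\mathcal K_1$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the vectors $A(x^j-x^0)$. Take $\tilde q(x)=q(x)-\|(I-\Pi)A(x-x^0)\|^2$. Its matrix is $A^T\Pi A$, and the subtracted term and its gradient vanish at each $x^j$. ∎

In particular, if $x^j$ minimizes $q$ over a convex set, then $\tilde q$ has the same minimum over that set.

We now extend the observation of [21] on rank two to every dimension.

**Proposition 2.** *Let $n\ge2$ and $f=\|x\|^2+(\mathbf 1^Tx)^2-2\,\mathbf 1^Tx+\frac16\mathbf 1^Tz+\frac13$. Then $\zeta_{n-1}<\zeta=0$.*

*Proof.* If $\mathbf 1^Tz=s$, the minimum over $x$ is attained at $x=z/(s+1)$ and equals $\frac{(s-1)(s-2)}{6(s+1)}$. So $\zeta=0$, with minimizers for $s=1$ and $s=2$.

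Suppose that $f$ is a sum of pieces, and let $x^TPx+2a^Tx$ be the terms in $x$ of one of them. This piece vanishes at all the minimizers, and so do its derivatives in their fractional coordinates. For $i\neq j$ this gives

$$P_{ii}/2+a_i=0,\qquad (P_{ii}+P_{ij})/3+a_i=0 .$$

Hence $P_{ii}=2P_{ij}$, and $P$ is a multiple of $I+\mathbf 1\mathbf 1^T$. Some piece therefore has rank $n$, so $f\notin\mathcal K_{n-1}$. ∎

## 3 The Rank Needed to Improve the Continuous Bound

Proposition 2 leaves open whether low-rank inequalities close most of the gap. In this section we show that nearly full rank may be needed to close any of it.

**Theorem 1.**

*(a) There is a constant $C$ such that, for all large $n$, some instance of (1) with $O(\log n)$ nonzero entries in $d$ has $\zeta_r=\zeta_C<\zeta$ for every $r\le n-C\log n$.*

*(b) If $r\ge n-\log_2n+1$, then every instance of (1) with $\zeta>\zeta_C$ has $\zeta_r>\zeta_C$.*

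The instances have the following form. Split the variables as $x=(v,y,u)\in\mathbb R^k\times\mathbb R^N\times\mathbb R^m$, and let $z_1,\dots,z_k$ be the indicators of $v$. For affine maps $s$ and $a$, put

$$f=\|y-s(v)\|^2+\|u-a(v)\|^2+\sum_{i=1}^k(z_i-v_i).\tag{4}$$

Let $Y:=\{v\in\{0,1\}^k\mid a(v)\in[0,1]^m\}$ and $\bar v:=\mathbf 1/2$.

**Lemma 2.** *Suppose that there are a partition $Y=Y_1\cup\dots\cup Y_N$, a number $0<t\le1/4$ and a positive integer $D<N$ with two properties.*

1. *If $v\in Y_j$, then $-t/2\le s_j(v)<0$, and $2t\le s_l(v)\le1-2t$ for all $l\ne j$.*
2. *For every set $J$ of $D$ indices, $\bar v$ is the mean of a distribution on $\bigcup_{j\in J}Y_j$ that gives each $Y_j$ probability at most $1/2$.*

*Then (4) has $\zeta_C=\zeta_r=0<\zeta$ for $1\le r\le N-D$.*

*Proof.* Clearly $\zeta_C\ge0$. A zero of $f$ in $F$ would have $v\in Y$ and $y=s(v)\ge0$, contrary to property 1. So $\zeta>0$.

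Let $\bar x=(\bar v,s(\bar v),a(\bar v))$ and $\bar z=(\bar v,\mathbf 1,\mathbf 1)$, so that $f(\bar x,\bar z)=0$. We show that each piece $g$ in a decomposition of $f-\zeta_r$ is nonnegative at $(\bar x,\bar z)$. Summing over the pieces then gives $\zeta_r\le0$.

The matrix $P$ of $g$ vanishes on a $D$-dimensional subspace $W$ of the $y$-space. There are a set $J$ of $D$ indices and vectors $w^j\in W$, $j\in J$, with

$$w^j_j=1,\qquad w^j_l=0\ \ (l\in J\setminus\{j\}),\qquad\|w^j\|_\infty\le1.\tag{5}$$

To find them, take an $N\times D$ matrix whose columns span $W$, and multiply it by the inverse of a $D\times D$ submatrix of largest absolute determinant. Cramer's rule gives the norm bound.

Draw $v$ from the distribution in property 2. Let $\lambda_j=\Pr(v\in Y_j)$ and $\bar w=\sum_{j\in J}\lambda_jw^j$. When $v\in Y_j$, set

$$y=s(v)+t(w^j-\bar w),\qquad u=a(v),\qquad z=(v,\mathbf 1,\mathbf 1).$$

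Then $y_j=s_j(v)+t(1-\lambda_j)\in[0,t]$. Every other $y_l$ differs from $s_l(v)$ by at most $2t$. So the random point $(x,z)$ lies in $F$, and its mean is $(\bar x,\bar z)$.

By (3), $x-\bar x\in\ker Q+W\subseteq\ker P$. Thus $g$ is affine on a flat containing all these points, and $g(\bar x,\bar z)=\mathbb E\,g(x,z)\ge0$. ∎

To prove Theorem 1(a) we need exponentially many classes $Y_j$, of which any constant number $D$ surround $\bar v$. We obtain them from low-density parity-check codes.

**Proposition 3** (Gallager [14]; see also [19, Theorem 2.14]). *For every $\varepsilon\in(0,1)$ there are $R>0$ and an integer $\Delta$ with the following property. For all large multiples $L$ of $\Delta$, some binary linear code of length $L$ has dimension at least $RL$, has distance at least $(1-\varepsilon)L/2$, and is defined by at most $L$ parity checks on at most $\Delta$ bits each.*

*Proof of Theorem 1(a).* Fix $\rho=1/100$, $\varepsilon=\rho^2/2$ and $D=2/\rho^2$. Let $L$ be the least multiple of $100\Delta$ with $RL\ge\log_2n$. Put

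$$k=2L+1,\qquad m=2^{2\Delta+2}L+2,\qquad N=n-k-m.$$

Then $k=O(\log n)$ and $N-D=n-O(\log n)$, so it suffices to satisfy the hypotheses of Lemma 2.

*The code.* Add at most $L$ one-bit checks to the code of Proposition 3 to obtain a code $\mathcal C$ with $N\le|\mathcal C|<2N$. Regard $\mathcal C$ as a subgroup of $\{\pm1\}^L$. Distinct codewords satisfy $c^Tc'\le\varepsilon L$.

Each coordinate is either identically $1$ or balanced on $\mathcal C$, so $\sum_{c\in\mathcal C}\mathbf 1^Tc\ge0$. For large $n$, some codeword $c^*\ne\mathbf 1$ therefore has $\mathbf 1^Tc^*\ge-L/(|\mathcal C|-1)\ge-\varepsilon L$. The pairs $\{c,c\circ c^*\}$ partition $\mathcal C$. Keep $|\mathcal C|-N$ of these pairs and split the others into singletons. This gives groups $G_1,\dots,G_N$, and distinct members of one group satisfy $|c^Tc'|\le\varepsilon L$.

*The set $Y$.* Write $2v-\mathbf 1=(\sigma,\eta,\theta)\in\mathbb R^L\times\mathbb R^L\times\mathbb R$. We choose $a$ so that $Y$ consists of the binary points with

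$$\theta\,\sigma\circ\eta\in\mathcal C,\qquad \mathbf 1^T\eta=(1-2\rho)L\,\theta.\tag{6}$$

The equation is enforced by the two components $\pm(\mathbf 1^T\eta-(1-2\rho)L\theta)$.

The first condition consists of at most $2L$ checks, each depending on at most $2\Delta+1$ entries of $v$. For each pattern forbidden by a check, we use the component $(\mathrm{dist}-1)/(2\Delta+1)$, where $\mathrm{dist}$ is the $\ell_1$ distance of those entries from the pattern. This function is affine on the cube. At a binary point it lies in $[0,1]$ exactly when the pattern is avoided. We have used at most $m$ components, and we set the remaining ones to zero.

Call $\nu\in\{\pm1\}^L$ *admissible* if it has exactly $\rho L$ negative entries. The points satisfying (6) are exactly

$$(\sigma,\eta,\theta)=(c\circ\nu,\ \theta\nu,\ \theta),\qquad c\in\mathcal C,\quad\nu\text{ admissible},\quad\theta=\pm1.$$

The point determines $c$. We place it in $Y_j$ if $c\in G_j$.

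*Property 1.* Define

$$s_j(v)=\frac14\Big(0.94-\frac1L\sum_{c'\in G_j}c'^T\sigma\Big).$$

Let $\sigma=c\circ\nu$ with $c\in G_j$. Then $c^T\sigma=0.98L$, and $|c'^T\sigma-c'^Tc|\le0.02L$ for every $c'$. So $c'^T\sigma\le0.03L$ for all $c'\ne c$, and $|c'^T\sigma|\le0.03L$ if moreover $c'\in G_j$. It follows that

$$s_j(v)\in[-0.0175,-0.0025],\qquad s_l(v)\in[0.22,0.735]\quad(l\ne j).$$

Property 1 holds with $t=0.1$.

*Property 2.* Let $|J|=D$. Pick $c^j\in G_j$ for each $j\in J$, and let $\mu$ be the average of these codewords. As in the Johnson bound,

$$\|\mu\|^2\le(1/D+\varepsilon)L=\rho^2L,\qquad\text{so}\qquad\|\mu\|_1\le\rho L .$$

Define $b^j\in[0,1]^L$ by $b^j_i=\frac{1-|\mu_i|}{1+|\mu_i|}$ if $c^j_i\mu_i>0$, and $b^j_i=1$ otherwise. In coordinate $i$ the majority sign occurs $D(1+|\mu_i|)/2$ times and the other sign occurs $D(1-|\mu_i|)/2$ times. Hence

$$\sum_{j\in J}c^j\circ b^j=0.\tag{7}$$

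Since $b^j_i\ge1-2|\mu_i|$, we have $(1-2\rho)L\le\mathbf 1^Tb^j\le L$. So $b^j=\kappa_j\bar\nu^j$, where $1\le\kappa_j\le1/(1-2\rho)$ and

$$\bar\nu^j\in\{\nu\in[-1,1]^L\mid\mathbf 1^T\nu=(1-2\rho)L\}.$$

Because $\rho L$ is an integer, this polytope is the convex hull of the admissible vectors.

Choose $j\in J$ with probability proportional to $\kappa_j$. Each of these probabilities is below $1/2$. Then choose an admissible $\nu$ with conditional mean $\bar\nu^j$, and an independent uniform sign $\theta$. By (7), the point $(c^j\circ\nu,\theta\nu,\theta)$ has mean zero, which corresponds to $\bar v$. ∎

*Proof of Theorem 1(b).* Let $(\bar x,\bar z)$ solve the continuous relaxation. Then

$$f-\zeta_C=\|A(x-\bar x)\|^2+\ell(x,z),$$

where $\ell$ is affine, vanishes at $(\bar x,\bar z)$, and is nonnegative on the product of the triangles $0\le x_i\le z_i\le1$. Its zero set there is a product of faces of these triangles. Consequently

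$$Z:=\{x\mid (x,z)\in F\text{ and }\ell(x,z)=0\text{ for some }z\}$$

is a product of sets of the forms $\{0\}$, $\{1\}$, $[0,1]$ and $\{0,1\}$.

Suppose that the last form occurs $k$ times. Then $Z$ is a union of $2^k$ boxes of dimension at most $n-k$. Their images under $x\mapsto A(x-\bar x)$ are compact convex sets. They avoid the origin because $\zeta>\zeta_C$.

We claim that some orthogonal projection $\Pi$ of rank at most $r$ sends no point of these images to zero.

- If $2^k\le r$, project onto the span of their minimum-norm points.
- Otherwise $2^k>r\ge n/2$, so $k>\log_2n-1$ and $r\ge n-k+1$. Each image spans a subspace of dimension at most $n-k+1$. A generic projection of that rank is injective on each of these subspaces.

The function $g=\|\Pi A(x-\bar x)\|^2+\ell$ is then positive on the compact set $F$. So $g-t$ is an $r$-piece for some $t>0$. Since $f-\zeta_C-g$ is a sum of squares, $\zeta_r\ge\zeta_C+t$. ∎

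Strict convexity does not remove the obstacle in part (a). Add $\mu\|x\|^2$ to (4), with $\mu>0$. This does not decrease $\zeta$ or $\zeta_C$. On the other hand, $\zeta_r$ is an infimum of linear functions of the data, so it is upper semicontinuous. The fraction of the gap closed therefore tends to zero with $\mu$.

## 4 Problems with Few Indicators

Dong and Linderoth [11] showed that separation is tractable when the number of indicators in an inequality is fixed. In this section we find the exact strength of rank $r$ in terms of the number $\mathbf{Card}(d)$ of indicators in the objective. For $k,r\ge1$, let

$$\varphi(k,r):=\inf\frac{\zeta_r-\zeta_C}{\zeta-\zeta_C},$$

where the infimum is over all $n$ and all instances of (1) with $\mathbf{Card}(d)\le k$ and $\zeta>\zeta_C$.

**Theorem 2.**

$$\varphi(k,r)=\begin{cases}0,& r<2^{k-1},\\ 1/2,&2^{k-1}\le r\le2^k-2,\\ 1,& r\ge2^k-1.\end{cases}$$

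The lower bounds use one point for each binary pattern, as do the optimality certificates of [4]. The upper bounds are built on the cropped cube of Chvátal, Cook and Hartmann [9].

*Proof. Lower bounds.* Let $T$ be the support of $d$. It is nonempty because $\zeta>\zeta_C$. For $\omega\in\{0,1\}^T$, let $x^\omega$ minimize $q$ over $\{x\in[0,1]^n\mid x_T\le\omega\}$. Applying Lemma 1 to all these points gives a $(2^k-1)$-piece $\tilde q+d^Tz-\zeta$. So $\zeta_r=\zeta$ for $r\ge2^k-1$.

Next fix $i\in T$, and let $(\bar x,\bar z)$ solve the continuous relaxation. For $b\in\{0,1\}$, apply Lemma 1 to $\bar x$ and the points $x^\omega$ with $\omega_i=b$. The resulting function $f_b=\tilde q_b+d^Tz$ has rank at most $2^{k-1}$. It is at least $\zeta_C$ on $F$, and at least $\zeta$ where $z_i=b$. Hence

$$f_1-\zeta_C-(\zeta-\zeta_C)z_i\qquad\text{and}\qquad f_0-\zeta_C-(\zeta-\zeta_C)(1-z_i)$$

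are $2^{k-1}$-pieces. Averaging them gives $\zeta_r\ge(\zeta+\zeta_C)/2$ for $r\ge2^{k-1}$.

*Upper bound for $r<2^{k-1}$.* Use (4) with $m=0$ and $N=2^k$. Index $y$ by $\omega\in\{0,1\}^k$, and put

$$s_\omega(v)=\frac{\|v-\omega\|_1}{2k}-\varepsilon,\qquad0<\varepsilon\le\frac1{10k}.$$

These functions are affine on the cube. Property 1 of Lemma 2 holds with $Y_\omega=\{\omega\}$ and $t=2\varepsilon$. Any $2^{k-1}+1$ vertices include an antipodal pair, so property 2 holds with $D=2^{k-1}+1$. Thus $\varphi(k,r)=0$.

*Upper bound for $r\le2^k-2$.* Fix $p\in(0,1/2)$, and keep $s$ as above with $\varepsilon=p/(5k)$. Use $h=y-s(v)$ as a coordinate in place of $y$, and let $\bar h$ be the average of its entries. For $\Lambda>0$, consider

$$f=\bar h^2+\Lambda\|h-\bar h\mathbf 1\|^2+\Lambda\sum_{i=1}^k(z_i-v_i).$$

Here $\zeta_C=0$. Any binary $v$ with $h=\varepsilon\mathbf 1$ is feasible, so $\zeta\le\varepsilon^2$. As $\Lambda\to\infty$, every limit point of optimal solutions has $v$ binary and $h=\bar h\mathbf 1$. The bound $y_v\ge0$ then forces $\bar h\ge\varepsilon$. Hence $\zeta\to\varepsilon^2$.

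Let $g$ be a piece in a decomposition of $f-\zeta_r$. We always set $z=(v,\mathbf 1)$ and write $g(v,h)$. By (3), $g$ equals $h^TP'h$ plus an affine function, where $\mathbf{rank}(P')\le N-2$. By (5), there are $w\in\ker P'$ and vertices $\omega,\omega'$ with $w_\omega=1$, $w_{\omega'}=0$ and $\|w\|_\infty\le1$. Put $\beta=(\frac12-p)\varepsilon/p$, and consider the following distribution.

| $v$ | $h$ | probability |
|---|---|---|
| $\omega$ | $\varepsilon w$ | $\frac12-p$ |
| $\mathbf 1-\omega$ | $\varepsilon\mathbf 1$ | $\frac12-p$ |
| $\omega'$ | $\varepsilon\mathbf 1-\beta w$ | $p$ |
| $\mathbf 1-\omega'$ | $\varepsilon\mathbf 1$ | $p$ |

In each row $y_v=0$. The other entries of $s(v)$ lie in $[0.4/k,\,0.5]$, and $\|h\|_\infty\le\varepsilon+\beta=0.1/k$. So all four points are in $F$. Moreover,

$$\mathbb Ev=\bar v,\qquad\mathbb Eh=(\tfrac12+p)\varepsilon\mathbf 1,\qquad\mathbb E\,h^TP'h=(\tfrac12+p)\varepsilon^2\,\mathbf 1^TP'\mathbf 1 .$$

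Therefore

$$0\le\mathbb Eg=(\tfrac12-p)\,g(\bar v,0)+(\tfrac12+p)\,g(\bar v,\varepsilon\mathbf 1).$$

Summing over the pieces gives $\zeta_r\le(\frac12+p)\varepsilon^2$. Letting $\Lambda\to\infty$ and then $p\to0$ yields $\varphi(k,r)\le1/2$. ∎

## 5 Approximation Guarantees for Fixed-Charge Problems

We call (1) a *fixed-charge problem* if $d\ge0$ and $q\ge0$ on $[0,1]^n$. Least squares over the box with an $\ell_0$ penalty is an example. In this section we bound the ratio $\zeta/\zeta_r$ for such problems, with no assumption on the conditioning of $Q$.

Let $x^*$ minimize $q$ over the box. Then

$$q(x)=\|A(x-x^*)\|^2+\ell(x),\qquad\ell\text{ affine},\quad\ell\ge q(x^*)\ge0\text{ on }[0,1]^n.\tag{8}$$

**Theorem 3.**

*(a) Consider a fixed-charge problem whose costs $d_i$ have minimum $d_{\min}>0$ and average $\bar d$. For $1\le r\le n$,*

$$\zeta\le2048\,\frac{\bar d}{d_{\min}}\cdot\frac nr\,\zeta_r .$$

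*(b) For $1\le r\le n/4$, some fixed-charge problem with $d=\mathbf 1$ has $\zeta\ge\lfloor n/4\rfloor$ and $\zeta_r\le8r$.*

*Hence for equal positive costs and $1\le r\le n$, the worst ratio $\zeta/\zeta_r$ is $\Theta(n/r)$.*

Random sketches are a standard way to shrink least-squares problems [20]. Here each good sketch yields a valid inequality, and we average these inequalities.

We use the following estimate. Let $G$ be an $r\times m$ matrix with independent $N(0,1/r)$ entries, where $m\le r$. Then

$$\Pr\big(\sigma_{\min}(G)\le t\big)\le\Big(\frac{\mathrm e\,rt}{r-m+1}\Big)^{r-m+1}.\tag{9}$$

This is [15, Proposition A.3] for $m\ge2$, and follows from the usual chi-square tail bound for $m=1$.

*Proof.* Part (b) is proved in the appendix. For part (a), let $s=\lfloor r/4\rfloor$ and $t=(r/n)^{1/3}/32$. Let $G$ be $r\times n$ with independent $N(0,1/r)$ entries. Call $G$ *good* if $\|Gv\|\ge t\|v\|$ whenever $v$ lies in the span of $Ax^*$ and $s$ columns of $A$.

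There are at most $(4\mathrm en/r)^{r/4}$ such subspaces. By (9) and rotation invariance, each fails with probability at most $(4t)^{3r/4}$. The total failure probability is at most $(4\mathrm e/512)^{r/4}<1/2$. Since $\mathbb E\,G^TG=I$, it follows that $\mathbb E[G^TG\mid\text{good}]\preceq2I$.

For good $G$, define

$$g_G=\tfrac12\|GA(x-x^*)\|^2+\ell(x)+d^Tz .$$

Let $(x,z)\in F$. If $\mathbf 1^Tz\le s$, then

$$g_G\ge\frac{t^2}2f\ge\frac{r}{2048n}\,\zeta .$$

If $\mathbf 1^Tz>s$, we use $\zeta\le q(x^*)+n\bar d$ to get

$$g_G\ge q(x^*)+\frac r4d_{\min}\ge\frac{r\,d_{\min}}{4n\bar d}\,\zeta .$$

So $g_G-\beta\zeta$ is an $r$-piece, where $\beta=rd_{\min}/(2048n\bar d)$. Its conditional expectation lies in the closed convex cone $\mathcal K_r$. Also $f-\mathbb E[g_G\mid\text{good}]$ is a sum of squares. Thus $f-\beta\zeta\in\mathcal K_r$. ∎

This argument fails when some costs are very small or zero. Cheap solutions can then be dense, and a sketch with $r$ rows cannot be injective on the subspaces they span. The bounds on the variables must be used instead.

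**Theorem 4.** *There is a constant $C$ such that every fixed-charge problem satisfies, for $1\le r\le n$,*

$$\zeta\le C\,\frac{n\log^{3/2}(2n)}{\sqrt r}\,\zeta_r .$$

The proof rests on a statement about linear systems. Multi-row aggregations have been studied for packing and covering problems [6]. The next lemma makes no assumption on the signs of the coefficients.

**Lemma 3.** *There is a constant $C_1\ge1$ with the following property. Let $Mw=b$ be a linear system with $N$ variables, whose indices are split into a nonempty set $U$ and a set $E$. Let $j$ be an integer with $400\le j\le N$, and put $\tau=\lceil640N\ln(2N)/\sqrt j\,\rceil$. Let $\mathcal T$ be a family of subsets of $E$, each of size at most $j$.*

*Suppose that no nonnegative solution is supported in the union of $U$ and at most $\tau$ members of $\mathcal T$. Then there is a matrix $H$ with at most $C_1j\ln N$ rows such that $H(Mw-b)=0$ has no nonnegative solution supported in $U\cup T$ for any $T\in\mathcal T$.*

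We use the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [18] in the following form. Let $K_i$, $i\in U$, be closed subsets of the simplex $\Sigma=\{h\in\mathbb R^U_+\mid\mathbf 1^Th=1\}$. If every $h\in\Sigma$ lies in some $K_i$ with $h_i>0$, then the sets $K_i$ have a common point.

*Proof.* By hypothesis, $b$ lies outside finitely many closed cones generated by columns of $M$. For small $\delta>0$, so does $b+\delta M_U\mathbf 1$. Hence:

$(*)$ No solution of $Mw=b$ has $w_U\ge-\delta\mathbf 1$, $w_E\ge0$, and $w_E$ supported in a union of at most $\tau$ members of $\mathcal T$.

Assume that no suitable $H$ exists, and put $\kappa=\sqrt j/80$. The following claim is proved in the appendix.

**Claim.** *For each $h\in\Sigma$ there are $\theta>0$ and a solution $w$ of $Mw=b$, with $w_E\ge0$ supported in one member of $\mathcal T$, such that*

$$\sum_{i\in U}(1+\kappa h_i)\Big(1-\exp\big(-\theta h_i(w_i+\delta)\big)\Big)>\frac\kappa4.\tag{10}$$

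For fixed $(w,\theta)$, inequality (10) defines an open subset of $\Sigma$. Choose finitely many pairs $(w^a,\theta_a)$ whose open sets cover $\Sigma$, and let $\mu_a(h)$ be a subordinate continuous partition of unity. Define

$$\psi_i(h)=\sum_a\mu_a(h)\exp\big(-\theta_ah_i(w^a_i+\delta)\big).$$

Averaging (10) gives $\sum_i(1+\kappa h_i)(1-\psi_i(h))>\kappa/4$. The weights $1+\kappa h_i$ sum to at most $2N$. So for each $h$, some $i$ satisfies

$$\psi_i(h)\le1-\frac{\kappa}{8N}.\tag{11}$$

This index has $h_i>0$, since $\psi_i(h)=1$ when $h_i=0$. By the KKM theorem, a single $h$ satisfies (11) for all $i\in U$.

Draw $a_1,\dots,a_\tau$ independently from the distribution $\mu(h)$. For each $i\in U$, Markov's inequality gives

$$\Pr\Big(\sum_{l=1}^\tau\theta_{a_l}(w_i^{a_l}+\delta)\le0\Big)\le\psi_i(h)^\tau\le\exp\Big(-\frac{\tau\kappa}{8N}\Big)\le\frac1{2N}.$$

So for some outcome all these sums are positive. The weighted average $\sum_l\theta_{a_l}w^{a_l}\big/\sum_l\theta_{a_l}$ then contradicts $(*)$. ∎

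*Proof of Theorem 4.* We have $\zeta_r\ge0$, so we may assume $\zeta>0$ and scale to $\zeta=1$. Let $E=\{i\mid d_i>1/(4n)\}$. The indices outside $E$ have total cost at most $1/4$.

*Small rank.* On the face $x_E=0$ of the box we have $q\ge3/4$. Apply Lemma 1 to $x^*$ and a minimizer of $q$ on this face. The result satisfies $\tilde q+d^Tz\ge1/(4n)$ on $F$. So $\zeta_1\ge1/(4n)$, which proves the theorem when $r=O(\log 2n)$.

*A linear system.* By [12], there is a matrix $V$ with $O(n)$ rows such that $\|v\|\le\|Vv\|_1\le2\|v\|$ for all $v\in\mathbb R^n$. With $\ell$ as in (8), consider the following system in the nonnegative variables $x,x',a,a',y^+,y^-$:

$$x+x'=\mathbf 1,\qquad\ell(x)+a=\tfrac18,\qquad\mathbf 1^T(y^++y^-)+a'=\tfrac12,\tag{12}$$

$$VA(x-x^*)-y^++y^-=0.\tag{13}$$

It has $N$ variables, where $n\le N=O(n)$. Every nonnegative solution has $x\in[0,1]^n$ and $q(x)\le\frac14+\frac18$.

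Let $U$ index all variables except $x_E$, and let $j=\lfloor r/(C_1\ln N)\rfloor$. If $j<400$, the small-rank case applies. Otherwise take $\tau$ as in Lemma 3, so that $\tau=O(n\log^{3/2}(2n)/\sqrt r)$. Let $\mathcal T$ consist of the subsets of $E$ of total cost at most $1/(4\tau)$. Each has at most $n/\tau\le j$ elements.

A nonnegative solution supported in $U$ and at most $\tau$ members of $\mathcal T$ would give a point of $F$ with $f\le\frac38+\frac14+\frac14<1$. So Lemma 3 applies and provides a matrix $H$ with at most $r$ rows.

*The inequality.* Let $H'$ be the block of $H$ that multiplies (13). Let $\Pi$ be the orthogonal projection onto the row space of $H'V$. We claim that no $(x,z)\in F$ satisfies all three conditions

$$d^Tz\le\frac1{4\tau},\qquad\ell(x)\le\frac18,\qquad\|\Pi A(x-x^*)\|\le\frac14 .$$

Suppose that one does. Let $y^+$ and $y^-$ be the positive and negative parts of $V\Pi A(x-x^*)$. Then (12) holds for suitable $x',a,a'\ge0$. The residual of (13) is $V(I-\Pi)A(x-x^*)$, which $H'$ annihilates. The support of $x_E$ belongs to $\mathcal T$, and this contradicts the choice of $H$.

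Since $\tau\ge4$, the function $g=\|\Pi A(x-x^*)\|^2+\ell(x)+d^Tz$ is therefore at least $1/(4\tau)$ on $F$. It has rank at most $r$, and $f-g$ is a sum of squares. Hence $\zeta_r\ge1/(4\tau)$. ∎

## 6 Discussion and Future Work

The value of low rank depends on how progress is measured. As a fraction of the gap of the continuous relaxation, nothing is guaranteed below rank $n-\Theta(\log n)$. As a ratio for fixed-charge problems with equal costs, the guarantee improves in proportion to the rank.

Three questions remain. First, we have not determined the worst ratio for arbitrary nonnegative costs. It lies between $\Omega(n/r)$ and $O(n\log^{3/2}n/\sqrt r)$, and replacing $\sqrt j$ by $j$ in Lemma 3 would close this gap up to logarithmic factors. Second, Theorem 1(b) gives a strict improvement but does not bound its size. Does rank $n-1$ always close a constant fraction of the gap? Third, our results concern the strength of the inequalities, not the cost of finding them, and the proof of Lemma 3 is not constructive. It would be useful to know whether random sketches, as in Theorem 3, lead to effective separation heuristics.

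## Appendix

**Proof of Proposition 1.** We work in the space of functions that are a quadratic in $x$ plus a linear function of $z$. The set $\mathbf{conv}(S)$ is full-dimensional [11, Proposition 1]. Let $\lambda(g)$ be the value of the linearization of $g$ at a fixed interior point. Then $\lambda(g)>0$ for every nonzero $g$ that is nonnegative on $F$.

The $r$-pieces form a closed, possibly nonconvex, cone. Those with $\lambda(g)=1$ therefore form a compact set. Its convex hull is compact, avoids zero and generates $\mathcal K_r$. Hence $\mathcal K_r$ is closed.

If $f-t\in\mathcal K_r$, then $\zeta_r\ge t$ by linearization. If $f-t\notin\mathcal K_r$, some linear functional is nonnegative on $\mathcal K_r$ and negative at $f-t$. After adding a small multiple of $\lambda$ and scaling, we may assume that it maps the constant function $1$ to $1$. It is then evaluation of the linearization at a point of $R_r$, and so $\zeta_r<t$. Since $\zeta_C\le\zeta_r\le\zeta$ is finite, the formula follows. ∎

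**Proof of Theorem 3(b).** Let $m=\lfloor n/4\rfloor$ and $t=\lfloor m/r\rfloor\ge1$. We use $4m$ variables $x=(x^+,x^-)\in\mathbb R^{2m}\times\mathbb R^{2m}$. Any remaining variables do not appear in $q$, and they and their indicators are set to zero below.

Let $(M\ b)$ be an $m\times(2m+1)$ matrix in which any $m$ columns are linearly independent, such as a Vandermonde matrix. Put

$$f=\Lambda\|M(x^+-x^-)-b\|^2+\mathbf 1^Tz .$$

We first fix the scale of $b$. Let $H$ be any $r\times m$ matrix with orthonormal rows. Any $m$ columns of $HM$ span $\mathbb R^r$, so we can greedily select $t$ disjoint bases among its $2m$ columns. Thus $H(Mu-b)=0$ has solutions $u^1,\dots,u^t$ with disjoint supports.

A basis remains a basis under small changes of $H$, and the set of such $H$ is compact. So these solutions can be chosen bounded uniformly in $H$. Fix also a solution $u^*$ of $Mu=b$. Scale $b$ so that all these vectors have entries of absolute value at most $\delta=1/(3(t+1))$.

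Every solution of $Mu=b$ has at least $m$ nonzero entries. We can therefore choose $\Lambda$ so large that $\zeta\ge m$.

Let $\bar x=(u^*+2\delta\mathbf 1,\,2\delta\mathbf 1)$ and $\bar z=\frac2{t+1}\mathbf 1$. Consider a piece $g$ in a decomposition of $f-\zeta_r$. By (3), the row space of its matrix lies in the row space of $H(M\ \ {-M})$ for some $H$ as above. So $g$ is affine on the flat

$$H\big(M(x^+-x^-)-b\big)=0 .$$

For $1\le l\le t$, let $x^l$ consist of the positive and negative parts of $u^l$. Put $x^0=(t+1)\bar x-\sum_{l\ge1}x^l$. The points $x^0,\dots,x^t$ lie in the flat and in the box, and their average is $\bar x$. Each coordinate is nonzero in at most two of them, so we can attach feasible indicator vectors with average $\bar z$.

Hence $g(\bar x,\bar z)\ge0$. Summing over the pieces gives $\zeta_r\le f(\bar x,\bar z)=8m/(t+1)\le8r$. ∎

**Proof of the Claim.** We use a standard embedding fact, which follows from [5, Lemma 5.1] and a union bound. For any $\nu$ subspaces of dimension at most $m$, there is a matrix $G$ with $O(m+\log\nu)$ rows such that $\frac12\|v\|\le\|Gv\|\le2\|v\|$ on their union.

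*A correction map.* Fix $h\in\Sigma$. Let $D=\mathbf{Diag}(h)$, and let $\Pi$ be the orthogonal projection onto the range of $M_U$. Choose a linear map $\Phi$ with $M_U\Phi=\Pi$ such that the range of $D\Phi$ is orthogonal to $D(\ker M_U)$. Such a map is obtained from any solution of $M_U\Phi=\Pi$ by subtracting a suitable linear map into $\ker M_U$.

For $\xi\in\mathbb R^U$ we have $\xi-\Phi M_U\xi\in\ker M_U$. By Pythagoras' theorem,

$$\|D\Phi M_U\xi\|\le\|D\xi\|.\tag{14}$$

*The aggregation.* Let $H$ consist of three blocks of rows.

1. The block $G'(I-\Pi)$, where $G'$ is generic with $j+1$ rows. For each $T\in\mathcal T$, the matrix $G'$ is injective on the span of $(I-\Pi)b$ and the columns of $(I-\Pi)M_T$.
2. The single row $\mathbf 1^TD\Phi$.
3. The block $GD\Phi$, where $G$ embeds, as above, every subspace spanned by $D\Phi b$ and at most $3j$ columns of $D\Phi M$.

In total there are at most $C_1j\ln N$ rows, for an absolute constant $C_1$. By assumption, some $\xi\ge0$ supported in $U\cup T$, with $T\in\mathcal T$, satisfies $H(M\xi-b)=0$.

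The first block shows that $M\xi-b$ lies in the range of $M_U$. So

$$w_U=\xi_U-\Phi(M\xi-b),\qquad w_E=\xi_E$$

defines a solution of $Mw=b$. Put $u=D\xi_U\ge0$ and $v=D\Phi(M\xi-b)$. Then $h_iw_i=u_i-v_i$ for $i\in U$. The other two blocks give $\mathbf 1^Tv=0$ and $Gv=0$.

*The size of the correction.* We use the block decomposition from compressed sensing [8]. Sort $U$ by decreasing $u_i$, and cut it into consecutive blocks $B_0,B_1,\dots$ of size $j$, the last possibly smaller. Let $\sigma=\sum_{i\notin B_0}u_i$. For $l\ge2$, put $v^l=D\Phi M_{B_l}\xi_{B_l}$. By (14),

$$\sum_{l\ge2}\|v^l\|\le\sum_{l\ge2}\|u_{B_l}\|\le\sum_{l\ge2}\frac{\|u_{B_{l-1}}\|_1}{\sqrt j}\le\frac\sigma{\sqrt j}.$$

The vector $v'=v-\sum_{l\ge2}v^l$ lies in the span of $D\Phi b$ and the columns of $D\Phi M$ indexed by $T\cup B_0\cup B_1$. Since $Gv=0$, we get $\|v'\|\le2\|Gv'\|\le4\sigma/\sqrt j$. Hence

$$\|v\|\le5\sigma/\sqrt j .$$

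*The case $\sigma=0$.* Here $v=0$, so $h_i(w_i+\delta)>0$ whenever $h_i>0$. As $\theta\to\infty$, the left side of (10) tends to $\sum_{i:h_i>0}(1+\kappa h_i)>\kappa$. So (10) holds for large $\theta$.

*The case $\sigma>0$.* Take $\theta=\sqrt j/(10\sigma)$, and put $\alpha=\theta u$ and $\beta=\theta v$. Then $\mathbf 1^T\beta=0$ and $\|\beta\|\le1/2$. Let $\phi_i=1-\exp(-\alpha_i)\ge\frac12\min\{\alpha_i,1\}$. Using $\exp(\beta_i)\le1+\beta_i+\beta_i^2$, we obtain

$$1-\exp(\beta_i-\alpha_i)\ \ge\ \phi_i(1+\beta_i)-\beta_i-\beta_i^2\ \ge\ \tfrac14\min\{\alpha_i,1\}-\beta_i-\beta_i^2 .$$

If some $i\notin B_0$ has $\alpha_i\ge1$, then $\sum_i\min\{\alpha_i,1\}\ge j$. Otherwise this sum is at least $\theta\sigma=\sqrt j/10$. In both cases, since $j\ge400$,

$$\sum_{i\in U}\big(1-\exp(\beta_i-\alpha_i)\big)\ge\frac{\sqrt j}{40}-\frac14\ge\kappa .$$

Each term is also at least $1-\sqrt{\mathrm e}>-3/4$. As $\mathbf 1^Th=1$, it follows that

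$$\sum_{i\in U}(1+\kappa h_i)\big(1-\exp(\beta_i-\alpha_i)\big)>\kappa-\frac{3\kappa}4=\frac\kappa4 .$$

Finally, $\theta h_i(w_i+\delta)\ge\alpha_i-\beta_i$, which gives (10). ∎
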